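\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ws}{W^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Can Good Fishermen Be Found Despite Tall Tales?\\
Robust, Efficient and Margin-Free Regression under Self-Selection}
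\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $k$ linear regressors in $d$ dimensions when only the largest of their noisy responses is recorded. Kalavasis, Mehrotra and Zhou solved this problem in time $\poly(d,k,1/\eps)+(k\log k)^{O(k)}$, and Zhou recently gave a polynomial-time algorithm. Both results assume uncorrupted data and a constant separation margin, whose inverse enters the exponent of the running time. We give an algorithm that needs neither assumption and attains the Cram\'er--Rao bound.

On the instances treated earlier, it uses $\widetilde O(d/\eps^2)\poly(k)$ samples and polynomial time, lets an adversary replace an $\eta\le 1/\poly(k)$ fraction of the samples, and has error $\eps+\poly(k)\,\eta\log(1/\eta)$. More generally, the margin may be zero or even negative, and the cost is polynomial in a condition number of the regressors. We show that this number is at most $\exp(\widetilde O(\log^{3/2}(k/\lambda)))$, where $\lambda$ is the least eigenvalue of the Fisher information. Thus a local quantity, on which the error of every estimator depends, also controls the cost of the global search.
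\end{abstract}

\section{Introduction}

Many data sets record only the outcome of the option that was chosen. In the model of Roy \cite{Roy51}, a villager hunts or fishes according to which pays more, and a survey learns nothing about the income that was passed up. In the model of Fair and Jaffee \cite{FJ72}, a market trades the smaller of supply and demand, and the records do not say which one it was. Correcting for such self-selection is a long-standing concern in econometrics \cite{Hec79}. Cherapanamjeri, Daskalakis, Ilyas and Zampetakis \cite{CDIZ23} posed it as the following algorithmic problem.

\begin{definition}[Max Self-Selection; \cite{CDIZ23}]\label{def:model}
Let $k\ge2$ and $W=[w_1,\dots,w_k]\in\R^{d\times k}$. Draw independent $x\sim\cN(0,I_d)$ and $\xi\sim\cN(0,I_k)$, and put
\[
Y_i=\ip{w_i,x}+\xi_i,\qquad y=\max_{i\in[k]}Y_i .
\]
The law of $(x,y)$ is denoted by $\cM(W)$. Given samples from $\cM(\Ws)$, the task is to estimate $\Ws$ in Frobenius norm, up to the order of its columns. The columns are distinct and have norm at most a known constant $C\ge1$.
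\end{definition}

Earlier work assumes that $\Ws$ is \emph{separable with margin} $c\in(0,1]$, meaning that
\begin{equation}\label{eq:sep}
|\ip{w_i^\star,w_j^\star}|\le\norm{w_i^\star}^2-c\qquad\text{for all }i\ne j .
\end{equation}
For constant $c$ and $C$, the algorithm of \cite{CDIZ23} reaches error $1/\poly(k)$ in time $\poly(d)e^{\poly(k)}$. Gaitonde and Mossel \cite{GM24} reduced the number of samples to $\widetilde O(d)\poly(k,1/\eps)$, with a running time that grows like $\eps^{-O(k)}$. Kalavasis, Mehrotra and Zhou \cite{KMZ25} proved that stochastic gradient descent (SGD) on the likelihood converges locally, and obtained the running time $\poly(d,k,1/\eps)+(k\log k)^{O(k)}$. Most recently, Zhou \cite{Zho26} removed the exponential dependence on $k$, using $(dk/\eps)^{\poly(C/c)}$ samples and time.

These results leave three matters open. First, their guarantees need every sample to follow the model, although reported catches and incomes are often wrong. Second, the exponent grows polynomially with $1/c$. When two occupations reward similar skills, or when the covariates have little effect, $c$ is small and the bounds become exponential. Third, none of the estimators is known to be statistically efficient. Their error bounds lose large powers of $k$ over what the data allow.

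\subsection{Our Contributions}

We address all three with one algorithm. We work in the strong contamination model.

\begin{definition}[Corrupted Sample]
To form an \emph{$\eta$-corrupted sample} of size $n$, draw $n$ independent \emph{clean} samples $(x_\ell,y_\ell)$ from $\cM(\Ws)$. An adversary inspects all of them and replaces at most $\eta n$ by arbitrary pairs.
\end{definition}

In place of \eqref{eq:sep}, we ask only that $\Ws$ be \emph{admissible}:
\begin{equation}\label{eq:adm}
\ip{w_i^\star,w_j^\star}\le\norm{w_i^\star}^2+\tfrac12\qquad\text{for all }i\neq j .
\end{equation}
This is \eqref{eq:sep} with margin $-1/2$ and no absolute value. It holds whenever the regressors have equal norms, and it holds for every instance if $C\le\sqrt2$. It allows regressors to be arbitrarily close to one another, so the cost must depend on some measure of conditioning.

\begin{definition}[Condition Number]\label{def:kappa}
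Let $G_p(W)$ be the $k\times k$ matrix with entries $(1+\ip{w_i,w_j})^p$. The \emph{condition number} of $\Ws$ is $\kappa=e^{p}$, where $p$ is the least integer with $p\ge\log(2k)$ and $G_p(\Ws)\succeq e^{-p}I$.
\end{definition}

Finally, let $s_W(x,y)\in\R^{d\times k}$ be the score, that is, the gradient in $W$ of the log-density of $\cM(W)$. Let $\cI(W)=\E_{\cM(W)}[s_W\otimes s_W]$ be the Fisher information. We write $\cI=\cI(\Ws)$, and $\lambda$ for the least eigenvalue of $\cI$. The notation $O_C(\cdot)$ hides constants that depend only on $C$, while $O(\cdot)$ hides absolute constants.

\begin{theorem}[Robust and Efficient Regression under Self-Selection]\label{thm:main}
For every $C\ge1$ there are a constant $A=A(C)$ and a randomized algorithm with the following property. Its input is $k$, $\eta\ge0$, $\delta\in(0,1/2)$, and an $\eta$-corrupted sample of size $n$ from an admissible $\Ws$. Put $\zeta=\sqrt{d\log^3(n/\delta)/n}$, and suppose that $\max\{\eta,\zeta\}\le\kappa^{-A}$. The algorithm runs in time $n^{O(1)}$. With probability at least $1-\delta$, after its columns are reordered, its output $\widehat W$ satisfies
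\begin{equation}\label{eq:rate}
\norm{\widehat W-\Ws}_F\le B\,\bigl(\zeta+\eta\log\tfrac1\eta\bigr),\qquad B=(Ck/\lambda)^{O(1)} .
\end{equation}
On the same event, with $\bar s=\frac1n\sum_\ell s_{\Ws}(x_\ell,y_\ell)$ the average score of the clean samples,
\begin{equation}\label{eq:expansion}
\norm{\widehat W-\Ws-\cI^{-1}\bar s}_F\le B\,\bigl(\zeta^2+\sqrt{\eta\zeta}+\eta\log\tfrac1\eta\bigr).
\end{equation}
\end{theorem}

The algorithm is told neither $\kappa$ nor $\lambda$. The leading term in \eqref{eq:expansion} has mean squared norm exactly $\tr(\cI^{-1})/n$, which is the Cram\'er--Rao bound. If $\Ws$ is fixed, $\delta=1/n$ and $\eta=o((n\log^3n)^{-1/2})$, then $\sqrt n(\widehat W-\Ws)$ converges in law to $\cN(0,\cI^{-1})$. This is the optimal limit in the sense of H\'ajek and Le Cam \cite[Chapter 8]{vdV98}.

Theorem~\ref{thm:main} involves a geometric quantity $\kappa$ and a statistical quantity $\lambda$. Our second result shows that each controls the other.

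\begin{theorem}[Conditioning and Fisher Information]\label{thm:fisher}
Every admissible $\Ws$ satisfies
\[
\lambda\ge\kappa^{-O_C(1)}\qquad\text{and}\qquad
\log\kappa\le O_C(L^{3/2}\log L),\quad\text{where }L=\log(8k/\lambda).
\]
\end{theorem}

\begin{corollary}\label{cor:cases}
Let $\Ws$ be admissible and $\eps\in(0,1)$. There is $N=\kappa^{O_C(1)}$ such that, for $\eta\le1/N$, the algorithm has error at most $\eps+N\eta\log(1/\eta)$ with probability $1-\delta$. It uses $n=\widetilde O(d/\eps^2)\cdot N$ samples and $n^{O(1)}$ time, where $\widetilde O$ hides powers of $\log(d/(\eps\delta))$. Moreover:
\begin{enumerate}
\item If $\Ws$ is separable with margin $c$, or if its columns are merely at distance at least $\sqrt c$ from each other, then $N\le k^{O_C(1/c)}$.
\item If $(\Ws)^\top\Ws\succeq\sigma^2I$ with $\sigma\in(0,1]$, then $N\le(k/\sigma)^{O_C(1)}$.
\item In all cases, $N\le\exp(O_C(L^{3/2}\log L))$.
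\end{enumerate}
\end{corollary}

Part 1 with $\eta=0$ implies the main theorem of \cite{KMZ25}, without its exponential term. For $\eta>0$ it appears to be the first guarantee for self-selection with dimension-independent error under adversarial corruption. For an example of part 2, take orthogonal regressors of norm $1/k$. Their margin is $k^{-2}$, so the earlier bounds are exponential in $\poly(k)$, whereas ours is polynomial. Part 3 assumes no quantitative separation at all. Whenever $\lambda\ge1/\poly(k)$, it gives running time $\poly(d,1/\eps)\,k^{\widetilde O(\sqrt{\log k})}$. The dependence on $\lambda$ cannot be removed, since the Cram\'er--Rao bound is at least $1/(\lambda n)$.

The way $\eta$ enters Theorem~\ref{thm:main} is also of the right form. The error must be at least linear in $\eta$, with a factor polynomial in $1/\lambda$. The tolerated fraction must be inverse polynomial, with an exponent that grows with $C$.

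\begin{proposition}[Lower Bounds]\label{prop:lower}
The following hold for every sample size and every estimator.
\begin{enumerate}
\item Suppose that $\Ws$ satisfies \eqref{eq:adm} and the norm bound strictly, and that $\eta>0$ is small enough in terms of $\Ws$. There is an admissible $W'$ such that error below $\eta/(8\sqrt\lambda)$ cannot be achieved with probability $2/3$ on both $\Ws$ and $W'$.
\item For fixed $C$, large $k$ and $d>k$, there are two instances with margin $1$ and $\kappa=O(k)$ such that, for $\eta=k^{-C^2/4}$, error below $1/2$ cannot be achieved with probability $2/3$ on both.
\end{enumerate}
\end{proposition}

\begin{remark}[Why a Margin Is Not Necessary]
The margin is usually justified by \cite[Remark 6.1]{GM24}. There, within a much broader class of noise laws, a regressor may attain the maximum with probability only $k^{-\poly(C/c)}$. This does not conflict with our bounds. With independent standard noise, every regressor attains the maximum with probability at least $k^{-O(C^2)}$, whatever the margin (see the proof of Lemma~\ref{lem:subspace}).
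\end{remark}

\begin{remark}[Scope]
We stay in the model of \cite{CDIZ23,KMZ25}. Zhou \cite{Zho26} also allows intercepts and equicorrelated noise, which we do not treat. Our proof bounds $A(C)$ only by $\exp(\poly(C))$. This constant determines the required sample size and the tolerated $\eta$, but it does not appear in \eqref{eq:rate} or \eqref{eq:expansion}.
\end{remark}

\paragraph{Organization of the rest of the paper.}
Section~\ref{sec:overview} explains the ideas, Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:conclusion} poses an open problem. Complete proofs are in the appendices.

\section{Technical Overview}\label{sec:overview}

The algorithm has three stages.
\begin{enumerate}
\item Find a subspace of dimension at most $2k$ that nearly contains the regressors.
\item Cut the projected sample into blocks so short that most contain no corruption. Compute a warm start on each block, and take a majority vote.
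\item Refine the winner by Fisher scoring, with a robust estimate of the mean score.
\end{enumerate}
We first describe the warm start on clean data, where the margin is removed.

\subsection{A Warm Start without a Margin}

The outline follows Zhou \cite{Zho26}. On samples with a large response, the moments of the covariate are close to a weighted sum of tensor powers of the regressors. These tensors are compressed by iterated projections \cite{LL22,DK25}. The longest regressors are extracted, their contribution is subtracted, and the procedure is repeated. Two steps of this outline rely on the margin in an essential way.

\paragraph{Challenge I: Competing Responses.}
The decomposition is accurate only if a large $Y_i$ is rarely overtaken by another response. We observe that independent noise provides this even when the regressors coincide, because
\[
\operatorname{Cov}(Y_i,Y_i-Y_j)=1+\norm{w_i}^2-\ip{w_i,w_j}.
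\]
We weight each sample by $e^{by}$ for a large $b$. This gives approximate access to the functional $\nu(h)=\sum_ia_ih(w_i)$ on polynomials $h$, with positive weights $a_i$ that do not depend on the degree.

\paragraph{Challenge II: No Near-Orthogonality.}
Without a margin, the tensor powers of the regressors are far from orthogonal. In addition, the weights $a_i$ may range, without any gap, from large values to values below the bias of the estimates. Whitening the moment matrix is then unstable.

\paragraph{Our Approach.}
We do not invert a moment matrix. For a random direction $g$, a grid point $z$ and a small $t$, we look for a polynomial $h$ that makes
\[
\nu\Bigl(\bigl(1-t^{-2}(\ip{g,w}-z)^2\bigr)\,h(w)^2\Bigr)
\]
noticeably positive. This is an eigenvalue problem. Any solution certifies that the weights $a_ih(w_i)^2$ are concentrated on one regressor, which can then be read off. Conversely, the condition number supplies an interpolating polynomial that passes the test for each regressor of large weight.

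\subsection{Conditioning and Fisher Information}

The same interpolating polynomials give a statistic whose mean reacts to any prescribed perturbation of $\Ws$. This bounds $\lambda$ from below. For the converse, a nearly null vector $\alpha$ of $G_p$ nearly annihilates the moments of the regressors up to order $p$. The combination of scores with coefficients $\alpha_i$ is built from the sums $\sum_i\alpha_iF(y-\ip{w_i,x})$, where $F$ is the ratio of the Gaussian density to its distribution function, or the derivative of this ratio. Both are analytic in a strip. On the relevant interval, of length $O(\sqrt L)$, polynomials of degree $O(L^{3/2})$ therefore approximate them to accuracy $e^{-\Theta(L)}$. If $p$ were much larger than this degree, $\alpha$ would give a direction with information below $\lambda$.

\subsection{Handling Corruptions}

Voting over blocks tolerates only a fraction of corruptions inverse to the block length. We must therefore reduce the dimension first, robustly and from $\widetilde O(d)$ samples. We maximize a trimmed variance over the convex hull of the rank-$k$ projections. Since we trim only large values, this objective is concave.

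The adversary sees all the samples, so the subspace and the later iterates are not independent of any part of the data. We round both to finite sets and prove estimates that hold uniformly over these sets.

In the last stage, a bound on the covariance of the score would give error of order $\sqrt\eta$. However, this covariance is the Fisher information, which we can simulate at the current iterate. We choose sample weights whose second moment does not exceed it by much. As the iterate improves, so does this constraint, and the error settles at $\eta\log(1/\eta)$. The weighted mean stays close to the mean of the clean \emph{sample}, which preserves the Cram\'er--Rao constant.

\section{Related Works}\label{sec:related}

\noindent\textbf{Learning with Self-Selection Biases.}
The closest works are \cite{CDIZ23,GM24,KMZ25,Zho26}. Finding the span of the regressors from a response-weighted second moment is due to \cite{CDIZ23}. The local analysis in \cite{KMZ25} shows that $\lambda\ge(c/(ek))^{O((C/c)^{18})}$ under \eqref{eq:sep}. Theorem~\ref{thm:fisher} extends such a bound to admissible instances. We use one conditional moment estimate from \cite{KMZ25}, and our Lemma~\ref{lem:population} parallels their Hessian stability bound. From \cite{Zho26} we take the outline of the warm start, including the complexified covariates and the peeling by norm.

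\medskip\noindent\textbf{Moment Methods.}
Implicit computation with high-order moment tensors was introduced by Li and Liu \cite{LL22} and generalized by Diakonikolas and Kane \cite{DK25}. See \cite{CQW27} for a recent application to mixtures of regressions. Step 1 of our Lemma~\ref{lem:extract} is their recursion. For mixture models, conditioning has long been used in place of separation when moments of constant order suffice \cite{HK13,BCMV14}. Definition~\ref{def:kappa} lets the order grow, and so covers both situations.

\medskip\noindent\textbf{Robust Statistics.}
Efficient robust estimation in high dimensions began with \cite{DKK16,LRV16}; see \cite{DK23} for the stability framework. For a single regressor, error $O(\eta\log(1/\eta))$ was obtained in \cite{DKS19}. Our reweighting program is that of \cite{CDG19}, with a simulated covariance. Trimmed variances and robust subspace estimation appear in \cite{XCM13,KSKO20}, and subsampling against adaptive adversaries is studied in \cite{BLMT22}. Robust gradient and Newton methods are analyzed in \cite{PSBR20,IPL23}. The efficiency of Fisher scoring from a good start is classical \cite[Section 5.7]{vdV98}.

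\section{Conclusion and Discussion}\label{sec:conclusion}

Self-selection can be solved robustly, with the optimal asymptotic error, at a cost governed by conditioning. Our warm start is a moment method, so we do not answer the question of \cite{KMZ25} whether SGD alone suffices. We also do not know whether \eqref{eq:adm} can be dropped, or whether the exponent $3/2$ in Corollary~\ref{cor:cases} is needed.
\begin{description}
\item[Open Problem.] \emph{For fixed $C$, can every instance be solved in time $\poly(d,k,1/\lambda,1/\eps)$?}
\end{description}

\appendix

\section{Organization of the Appendix}
Appendix~\ref{app:prelim} collects notation and basic facts. Appendix~\ref{app:warm} constructs the warm start on clean data. Appendix~\ref{app:fisher} proves Theorem~\ref{thm:fisher}, and Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:rest} proves Corollary~\ref{cor:cases} and Proposition~\ref{prop:lower}.

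\section{Preliminaries and Notation}\label{app:prelim}

\paragraph{Conventions.}
For vectors, matrices and tensors, $\norm\cdot$ is the Euclidean (Frobenius) norm. We identify $\R^{d\times k}$ with $\R^{dk}$ when convenient. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and put $\psi=\phi/\Phi$. Logarithms are natural, and $\eta\log^j(1/\eta)=0$ at $\eta=0$. We count real arithmetic operations. We assume that Gaussians can be sampled, and that elementary functions, $\Phi$ and symmetric eigendecompositions can be computed, in polynomial time.

\paragraph{Standard Tools.}
A real polynomial $Q$ of degree at most $j$ in Gaussian variables satisfies $\norm Q_{L^q}\le q^{j/2}\norm Q_{L^2}$ for $q\ge2$ (hypercontractivity \cite{OD14}). The median of means estimates the mean of a variable of variance $\sigma^2$ to accuracy $\tau\le\sigma$, with failure probability $\delta$, from $O(\sigma^2\tau^{-2}\log(1/\delta))$ samples. For $1\le T\le O(n)$, the average of $n$ independent copies of a variable with sub-exponential norm $K$ is within $O(K\sqrt{T/n})$ of its mean, except with probability $e^{-T}$ (Bernstein's inequality). The unit sphere of $\R^D$ has a $1/4$-net of size at most $9^D$. Maximizing over it determines the norm of a vector, or the operator norm of a symmetric matrix, up to a factor $2$. The variable $\norm{U^\top x}$ has sub-Gaussian norm $O(\norm U)$. See \cite{Ver18} for these facts.

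\paragraph{The Score.}
Given $\mu=W^\top x$, the response has density
\[
f_\mu(y)=\prod_j\Phi(y-\mu_j)\cdot\sum_j\psi(y-\mu_j)\le k .
\]
Hence $s_W(x,y)=x\,r(W^\top x,y)^\top$, where $r=\nabla_\mu\log f_\mu(y)$ has coordinates
\begin{equation}\label{eq:r}
r_i(\mu,y)=-\psi(y-\mu_i)-\frac{\psi'(y-\mu_i)}{\sum_j\psi(y-\mu_j)} .
\end{equation}

\begin{lemma}[Properties of the Score]\label{lem:score}
Let $\norm U=1$, and write $\E_W$ for expectation under $\cM(W)$.
\begin{enumerate}
\item With $\rho=1+|y|+\norm\mu_\infty$, we have $\norm{r(\mu,y)}\le3k\rho$ and $\norm{\nabla_\mu r(\mu,y)}_\op\le3k\rho^2$.
\item Under $\cM(W)$, the variable $\ip{U,s_W}$ has mean $0$, second moment at most $1$, fourth moment at most $9$, and sub-exponential norm $O(1)$.
\item If $\norm\Delta\le1/4$ and $F$ is a function of $(x,y)$ and of independent auxiliary randomness, then
\[
\bigl|\E_{W+\Delta}F-\E_WF-\E_W[F\ip{\Delta,s_W}]\bigr|\le O(\norm\Delta^2)\,(\E_WF^2)^{1/2}.
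\]
\item The total variation distance between $\cM(V)$ and $\cM(W)$ is at most $\norm{V-W}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $f_\mu(y)$ is the integral of the $\cN(\mu,I_k)$ density over the set where the largest coordinate equals $y$. Differentiating gives $r=\E[\xi\mid y]$ and $\nabla_\mu r=\operatorname{Cov}(\xi\mid y)-I$. The lemma ``Conditional Gaussian Moments'' of \cite{KMZ25} states that $\E[\norm{\mu+\xi}^2\mid y]\le2k\rho^2$. This gives part 1. Part 2 follows from $\ip{U,s_W}=\E[x^\top U\xi\mid x,y]$ and Jensen's inequality.

For the complete data $(x,Y_1,\dots,Y_k)$, the likelihood ratio of $W+\Delta$ to $W$ is $\Lambda=\exp(x^\top\Delta\xi-v/2)$, where $v=\norm{\Delta^\top x}^2$. We have $\E_{W+\Delta}F=\E_W[F\Lambda]$ and
\[
\E(\Lambda-1-x^\top\Delta\xi)^2=\E[e^v-1-v]\le\E[v^2e^v]=O(\norm\Delta^4).
\]
Cauchy--Schwarz gives part 3. The complete-data laws have Kullback--Leibler divergence $\norm{V-W}^2/2$, so Pinsker's inequality gives part 4.
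\end{proof}

\paragraph{Polynomials and the Condition Number.}
We call $h$ a \emph{$(j,H)$-polynomial} if $h(w)=\ip{T,(1,w)^{\otimes j}}$ for a real tensor $T$ with $\norm T\le H$. Such an $h$ is also a $(j+1,H)$-polynomial. The product of a $(j,H)$-polynomial and a $(j',H')$-polynomial is a $(j+j',HH')$-polynomial.

The matrix $G_p(W)$ is the Gram matrix of the tensors $(1,w_i)^{\otimes p}$. If $G_p(W)\succeq e^{-2p}I$, the dual basis $T_1,\dots,T_k$ satisfies $\norm{T_i}^2=(G_p^{-1})_{ii}\le e^{2p}$. It defines $(p,e^p)$-polynomials $h_i$ with
\begin{equation}\label{eq:dual}
h_i(w_j)=\ip{T_i,(1,w_j)^{\otimes p}}=\mathbf 1\{i=j\}.
\end{equation}
By the Schur product theorem, $G_{p+1}\succeq G_p$. Therefore
\begin{equation}\label{eq:kappabound}
G_j(\Ws)\succeq\tau I\ \text{ with }\tau>0\qquad\Longrightarrow\qquad\kappa\le e\cdot\max\{2k,\,e^j,\,1/\tau\}.
\end{equation}
Polynomials of degree $k-1$ interpolate any values at $k$ distinct points. So $G_{k-1}(\Ws)$ is positive definite and $\kappa$ is finite.

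\section{A Warm Start without a Margin}\label{app:warm}

In this appendix, $p\ge\log(2k)$ is an integer, and $W\in\R^{m\times k}$ satisfies, for all $i\ne j$,
\begin{equation}\label{eq:relaxed}
\norm{w_i}\le C,\qquad\ip{w_i,w_j}\le\norm{w_i}^2+\tfrac34,\qquad G_p(W)\succeq e^{-2p}I .
\end{equation}
The slack relative to \eqref{eq:adm} and Definition~\ref{def:kappa} will absorb the error of the dimension reduction. We write $X\lesssim X'$ for $X\le e^{O_C(p)}X'$, so that $k\lesssim1$. Let $\sigma_i^2=1+\norm{w_i}^2\le2C^2$ be the variance of $Y_i$.

\begin{proposition}[Warm Start on Clean Data]\label{prop:warm}
Suppose that \eqref{eq:relaxed} holds and $m\le2k$. Given $p$ and $\eps\in(0,1)$, one can estimate $W$ to error $\eps$, up to reordering, with probability at least $0.99$. The time and the number of samples from $\cM(W)$ are $(e^p/\eps)^{O_C(1)}$.
\end{proposition}

\subsection{Exponential Tilting}

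The two lemmas of this subsection hold in every dimension $m$.

\begin{lemma}[Competing Responses]\label{lem:overlap}
There are $\gamma\in(0,1)$ and $q\in(1,2)$, depending only on $C$, such that for all $b>0$ and $i\ne j$,
\[
\norm{\min\{e^{bY_i},e^{bY_j}\}}_{L^q}\le e^{b^2\sigma_i^2/2}\,e^{-\gamma b^2}.
\]
\end{lemma}

\begin{proof}
Put $\theta=1/(24C^2)$ and $Y=Y_i-\theta(Y_i-Y_j)$, so that $Y\ge\min\{Y_i,Y_j\}$. By \eqref{eq:relaxed}, $\operatorname{Cov}(Y_i,Y_i-Y_j)\ge1/4$ and $\operatorname{Var}(Y_i-Y_j)\le6C^2$. Hence
\[
\operatorname{Var}Y\le\sigma_i^2-\theta/2+6C^2\theta^2=\sigma_i^2-\theta/4 .
\]
For $q=1+\theta/(16C^2)$ we get $q\operatorname{Var}Y\le\sigma_i^2-\theta/8$. Since $\norm{e^{bY}}_{L^q}=\exp(qb^2\operatorname{Var}(Y)/2)$, the claim holds with $\gamma=\theta/16$.
\end{proof}

\begin{lemma}[Evaluating Polynomials]\label{lem:probe}
Let $h$ be a $(j,H)$-polynomial and let $b^2\ge2j$. Draw $x'\sim\cN(0,I_m)$ independently, and put $Q_h=\re h((x+\mathrm ix')/b)$. Then, for every $w\in\R^m$ and $q'\ge2$,
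\[
\E\bigl[e^{b(\ip{w,x}+\xi_1)}Q_h\bigr]=e^{b^2(1+\norm w^2)/2}\,h(w),
\qquad\norm{Q_h}_{L^{q'}}\le(4q')^{j/2}H .
\]
\end{lemma}

\begin{proof}
The exponential weight has mean $e^{b^2(1+\norm w^2)/2}$ and shifts $x$ by $bw$. The law of $\tilde x=x+\mathrm ix'$ is invariant under multiplication by unit complex numbers. So homogeneous polynomials of positive degree in $\tilde x$ have mean zero, and $\E h(w+\tilde x/b)=h(w)$. This proves the identity.

For the bound, write $(1,\tilde x/b)=(1,0)+(0,\tilde x/b)$ in each of the $j$ tensor factors. This gives $2^j$ terms $b^{-l}\ip{T',\tilde x^{\otimes l}}$ with $l\le j$ and $\norm{T'}\le H$. Distinct monomials in $\tilde x$ are orthogonal, and $\E|\tilde x_1|^{2a}=2^aa!$. It follows that $\E|\ip{T',\tilde x^{\otimes l}}|^2=2^l\,l!\,\norm{\operatorname{Sym}T'}^2\le(2j)^lH^2$. Each term therefore has $L^2$ norm at most $H$. Hypercontractivity completes the proof.
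\end{proof}

\subsection{Extracting the Regressors of Large Weight}

Assume from now on that $m\le2k$. By \eqref{eq:dual}, for $i\ne j$,
\[
1=h_i(w_i)-h_i(w_j)\le e^p\,p\,(2C)^{p-1}\norm{w_i-w_j},
\]
so $\norm{w_i-w_j}\gtrsim1$. Draw a uniformly random unit vector $g\in\R^m$, once for the whole algorithm. For a unit vector $u$ we have $\Pr[|\ip{g,u}|\le\tau]=O(\tau\sqrt m)$. Hence, with probability at least $0.999$,
\begin{equation}\label{eq:gap}
|\ip{g,w_i-w_j}|\gtrsim1\qquad\text{for all }i\ne j .
\end{equation}
Below, $t$ is an accuracy parameter with $t\le e^{-a_0p}$, where $a_0=a_0(C)$ is large. Thus one factor of $t$ outweighs any of the factors hidden by $\lesssim$.

\begin{lemma}[Extraction]\label{lem:extract}
Assume \eqref{eq:gap}. Let $J\subseteq[k]$, let $a_i\in(0,1]$ for $i\in J$, and put $\nu(h)=\sum_{i\in J}a_ih(w_i)$. Suppose that an oracle returns $\nu(h)$ to accuracy $t^6$ for $(2p+2,1)$-polynomials $h$. With $\lesssim1/t$ queries and operations, one can compute a list of vectors such that
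\begin{enumerate}
\item every listed vector is within $t$ of some $w_i$ with $i\in J$, and
\item every $w_i$ with $i\in J$ and $a_i\ge t$ is within $t$ of a listed vector.
\end{enumerate}
Each queried polynomial can be evaluated at a complex point in $\poly(k,p)$ time.
\end{lemma}

\begin{proof}
Write $v=(1,w)$ and $v_i=(1,w_i)$. Indices of regressors range over $J$.

\emph{Step 1 (Compression).} We construct linear maps $P_l$ on tensors of order $l$, each with at most $k$ orthonormal rows. Start with $P_0=1$. For $l=1,\dots,p$, let
\[
F_l(w)=(P_{l-1}v^{\otimes(l-1)})\otimes v,\qquad M_l=\nu(F_lF_l^\top).
\]
The vector $F_l$ has at most $k(m+1)$ entries, and each is an $(l,1)$-polynomial. So the oracle gives a symmetric estimate of $M_l$ with operator-norm error $\lesssim t^6$. Let the rows of $O_l$ be its $k$ leading orthonormal eigenvectors, or all of them if there are fewer. Set $P_l=O_l(P_{l-1}\otimes I)$. We store only the matrices $O_l$, and evaluate $P_lv^{\otimes l}=O_lF_l(w)$ recursively.

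The matrix $M_l$ is positive semidefinite of rank at most $k$. By Weyl's inequality, the discarded eigenvalues are $\lesssim t^6$. So the quadratic form of $M_l$ is $\lesssim t^6$ on unit vectors of the discarded subspace. Since $M_l\succeq a_iF_l(w_i)F_l(w_i)^\top$, we get
\[
a_i\norm{(I-O_l^\top O_l)F_l(w_i)}^2\lesssim t^6 .
\]
The loss $D_{i,l}=\norm{v_i}^{2l}-\norm{P_lv_i^{\otimes l}}^2$ satisfies
\[
D_{i,l}=\norm{v_i}^2D_{i,l-1}+\norm{(I-O_l^\top O_l)F_l(w_i)}^2,\qquad D_{i,0}=0 .
\]
Hence $a_iD_{i,p}\lesssim t^6$. Put $f(w)=P_pv^{\otimes p}$ and $\alpha_i=P_pT_i$, so that $\norm{\alpha_i}\le e^p$. By \eqref{eq:dual}, $\ip{\alpha_i,f(w_j)}$ differs from $\mathbf 1\{i=j\}$ by at most $e^p\sqrt{D_{j,p}}$. Therefore
\begin{equation}\label{eq:approxdual}
\sum_ja_j\bigl(\ip{\alpha_i,f(w_j)}-\mathbf 1\{i=j\}\bigr)^2\lesssim t^6 .
\end{equation}

\emph{Step 2 (The Test).} For each $z\in t\mathbb Z\cap[-2C,2C]$, use the oracle to estimate
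\[
K_z=\nu\Bigl(\bigl(1-t^{-2}(\ip{g,w}-z)^2\bigr)\,f(w)f(w)^\top\Bigr)
\]
by a symmetric matrix, with operator-norm error $\lesssim t^4$. Say that $z$ \emph{passes} if the estimate has an eigenvalue of at least $t^2$. In that case, let $\alpha$ be a corresponding unit eigenvector, and put $\pi_j=a_j\ip{\alpha,f(w_j)}^2$. Query the oracle for $\sum_j\pi_j$ and for the coordinates of $\sum_j\pi_jw_j$, and list their ratio.

\emph{Step 3 (Soundness).} If $z$ passes, then $\alpha^\top K_z\alpha\ge t^2/2$. This implies
\[
\sum_j\pi_j\ge t^2/2\qquad\text{and}\qquad\sum_j\pi_j(\ip{g,w_j}-z)^2\le t^2\sum_j\pi_j .
\]
So some $i$ has $|\ip{g,w_i}-z|\le t$. By \eqref{eq:gap}, every other $j$ has $|\ip{g,w_j}-z|\gtrsim1$. Hence $\sum_{j\ne i}\pi_j\lesssim t^2\sum_j\pi_j$, and the exact ratio is at distance $\lesssim t^2$ from $w_i$. The oracle errors change the ratio by $\lesssim t^4$. The listed vector is therefore within $t$ of $w_i$.

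\emph{Step 4 (Completeness).} Let $a_i\ge t$, and choose $z$ with $|\ip{g,w_i}-z|\le t/2$. By \eqref{eq:approxdual}, $\ip{\alpha_i,f(w_i)}^2\ge2/3$. So the index $i$ contributes at least $t\cdot\frac23\cdot\frac34=t/2$ to $\alpha_i^\top K_z\alpha_i$. Again by \eqref{eq:approxdual}, the other indices contribute $\lesssim t^4$ in absolute value. Thus $K_z$ has an eigenvalue of at least $te^{-2p}/4\ge2t^2$, and $z$ passes. By \eqref{eq:gap}, the index found in Step 3 is $i$.
\end{proof}

\subsection{Peeling}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
The algorithm works in phases, each with its own accuracy $t$. At the start of a phase it has a level $\varsigma\in[1,1+C^2]$ and estimates $\widehat w_i$ for $i$ in a set $S$. With $J=[k]\setminus S$, we maintain
\begin{equation}\label{eq:invariant}
\norm{\widehat w_i-w_i}\le t^D\quad(i\in S),\qquad\sigma_i^2\le\varsigma\quad(i\in J),
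\end{equation}
where $D=D(C)\geq 1$ is chosen below. Initially $S=\emptyset$ and $\varsigma=1+C^2$.

\emph{The oracle.} Define $b$ by $e^{-\gamma b^2}=t^7$, so that $b^2\ge4p+4$. Put $a_i=e^{b^2(\sigma_i^2-\varsigma)/2}\le1$ for $i\in J$. Given a $(2p+2,1)$-polynomial $h$, consider the statistic
\[
Z=e^{-b^2\varsigma/2}\bigl(e^{by}-e^{b\widehat y_S}\bigr)Q_h,\qquad\widehat y_S=\max_{i\in S}\bigl(\ip{\widehat w_i,x}+\xi_i'\bigr).
\]
Here $\xi'$ is simulated standard Gaussian noise, and the empty maximum is $-\infty$. By linearity, $\E Z$ does not change if we replace $\xi'$ by $\xi$, and we do so in computing it. Let $y_S=\max_{i\in S}Y_i$. We claim that
\[
0\le\sum_{i\in J}e^{bY_i}-\bigl(e^{by}-e^{by_S}\bigr)\le\sum_{i\in J}\sum_{j\ne i}\min\{e^{bY_i},e^{bY_j}\}.
\]
Indeed, let $Y_l=y$. If $l\in S$, the middle expression is $\sum_{i\in J}e^{bY_i}$. If $l\in J$, it is $\sum_{i\in J\setminus\{l\}}e^{bY_i}+e^{by_S}$. In both cases its nonzero terms are distinct terms on the right, each with one index equal to $l$.

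By H\"older's inequality and Lemmas~\ref{lem:overlap} and~\ref{lem:probe}, the statistic with $y_S$ in place of $\widehat y_S$ therefore has mean $\nu(h)$, up to an error $\lesssim t^7$. Next, with $\widehat Y_i=\ip{\widehat w_i,x}+\xi_i$,
\[
|e^{by_S}-e^{b\widehat y_S}|\le\sum_{i\in S}b\,|\ip{\widehat w_i-w_i,x}|\,\bigl(e^{bY_i}+e^{b\widehat Y_i}\bigr).
\]
The right side has $L^2$ norm at most $kt^De^{O_C(b^2)}\le t^{D-O_C(1)}$. So for large $D$ we have $|\E Z-\nu(h)|\le t^6/2$. Also $\E Z^2\le t^{-O_C(1)}$. The median of means over $t^{-O_C(1)}$ fresh samples thus answers a query to accuracy $t^6$, with failure probability at most $t^3$.

\emph{Progress.} Apply Lemma~\ref{lem:extract}, and keep a maximal sublist whose members are more than $2t$ apart. Distinct regressors are more than $4t$ apart, so this leaves exactly one estimate for each regressor found. Add these regressors to $S$. They include all $i$ with $a_i\ge t$, that is, with $\sigma_i^2\ge\varsigma-2\gamma/7$. We may therefore lower $\varsigma$ by $2\gamma/7$. After $O_C(1)$ phases we have $\varsigma<1$, and $J$ is empty.

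\emph{Accuracies.} The last phase uses $t=\min\{\eps/k,e^{-a_0p}\}$. Every earlier phase uses the $D$-th power of the accuracy of its successor, so \eqref{eq:invariant} is maintained. The total cost is $(e^p/\eps)^{O_C(1)}$. In each phase, some query fails with probability at most $t$. A union bound over the phases and \eqref{eq:gap} gives success probability at least $0.99$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fisher}}\label{app:fisher}

In this appendix we write $W$ for $\Ws$.

\subsection{Conditioning Implies Information}

Let $p=\log\kappa$, so that \eqref{eq:relaxed} holds with $m=d$. Let $b^2$ be a large multiple of $p$, depending on $C$, and put $a(w)=e^{b^2(1+\norm w^2)/2}$. Fix $U=[u_1,\dots,u_k]$ with $\norm U=1$. Choose $i$ to maximize $a(w_i)\norm{u_i}$, and call this maximum $\Theta$. Then $\Theta\ge k^{-1/2}$. With $h_i$ from \eqref{eq:dual}, define
\[
h(w)=h_i(w)^2\,\ip{u_i,w-w_i}/\norm{u_i}.
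\]
This is a $(2p+1,e^{O_C(p)})$-polynomial. It vanishes at every $w_j$, and $\nabla h(w_j)=\mathbf 1\{i=j\}\,u_i/\norm{u_i}$.

Let $\Xi$ be the derivative of $\tau\mapsto\E_{W+\tau U}[e^{by}Q_h]$ at $\tau=0$. We compute it in two ways. By Lemma~\ref{lem:score}(3) and Cauchy--Schwarz,
\[
\Xi=\E\bigl[e^{by}Q_h\ip{U,s_W}\bigr]\le e^{O_C(b^2+p)}\ip{U,\cI U}^{1/2}.
\]
On the other hand, ties among the responses have probability zero. Differentiating with $x$ and $\xi$ fixed, by dominated convergence, gives
\[
\Xi=\sum_j\E\bigl[b\ip{u_j,x}\,e^{bY_j}\,Q_h\,\mathbf 1\{Y_j=y\}\bigr].
\]
Differentiating the identity in Lemma~\ref{lem:probe} shows that, without the indicators, this sum equals $\sum_j\ip{u_j,\nabla(ah)(w_j)}=\Theta$. Moreover, $e^{bY_j}\mathbf 1\{Y_j<y\}\le\sum_{l\ne j}\min\{e^{bY_j},e^{bY_l}\}$. By H\"older's inequality and Lemmas~\ref{lem:overlap} and~\ref{lem:probe}, removing the indicators changes the sum by at most
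\[
b\,e^{O_C(p)}e^{-\gamma b^2}\sum_ja(w_j)\norm{u_j}\le\Theta/2 .
\]
The last inequality fixes the choice of $b^2=O_C(p)$. Hence $\Xi\ge1/(2\sqrt k)$, and $\ip{U,\cI U}\ge e^{-O_C(p)}$. This proves $\lambda\ge\kappa^{-O_C(1)}$.

\subsection{Information Implies Conditioning}

This direction uses only the bound $\norm{w_i}\le C$. We need two lemmas.

\begin{lemma}\label{lem:trace}
If $S_j=\sum_i\alpha_iw_i^{\otimes j}$ and $j\ge1$, then $\norm{\sum_i\alpha_i\ip{w_i,x}^j}_{L^2}\le\sqrt k\,(2j)^{j/2}\norm{S_j}$.
\end{lemma}

\begin{proof}
Expand the monomial $z^j$ in orthonormal Hermite polynomials, with coefficient $c_a$ in degree $j-2a$. Then $\sum_ac_a^2=(2j-1)!!\le(2j)^j$. Applying this expansion to each $\ip{w_i,x}^j$ gives
\[
\Bigl\|\sum_i\alpha_i\ip{w_i,x}^j\Bigr\|_{L^2}^2=\sum_ac_a^2\,\Bigl\|\sum_i\alpha_i\norm{w_i}^{2a}w_i^{\otimes(j-2a)}\Bigr\|^2 .
\]
The inner product of the last tensor with a unit tensor $E$ is the trace of the matrix
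\[
\sum_i\alpha_i\ip{E,w_i^{\otimes(j-2a)}}\;w_i^{\otimes a}(w_i^{\otimes a})^\top .
\]
This matrix is a contraction of $S_j$ with $E$, so its Frobenius norm is at most $\norm{S_j}$. Its rank is at most $k$, so its trace is at most $\sqrt k\norm{S_j}$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $R\ge1$, $|y|\le R$, $F\in\{\psi,\psi'\}$, and let $D\ge1$ be an integer. There is a polynomial of degree at most $D$ that approximates $z\mapsto F(y-z)$ on $[-R,R]$ to within $O(R^2)e^{-D/(8R)}$. The absolute values of its coefficients sum to $O(R)\,3^D$.
\end{lemma}

\begin{proof}
We first show that $\psi$ is analytic on the strip $|\operatorname{Im}z|\le1/2$, with $|\psi(z)|\le2(1+|a|)$ for $a=\re z$. If $a\ge0$, then $|\phi(z)|\le1/2$ and $|\Phi(z)-\Phi(a)|\le\frac12\phi(0)e^{1/8}\le\frac14$. So $|\Phi(z)|\ge1/4$ and $|\psi(z)|\le2$. If $a\le0$, then
\[
\re\frac{\Phi(z)}{\phi(z)}=\re\int_0^\infty e^{zu-u^2/2}\,du\ge\int_0^\infty\Bigl(1-\frac{u^2}8\Bigr)e^{au-u^2/2}\,du\ge\frac{7}{8\psi(a)} .
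\]
The last step holds because a half-normal law reweighted by a nonincreasing function has second moment at most $1$. The standard Mills ratio bound $\psi(a)\le1+|a|$ gives the claim. By Cauchy's estimate, $|\psi'(z)|=O(1+|a|)$ for $|\operatorname{Im}z|\le1/4$.

Thus $u\mapsto F(y-Ru)$ is analytic and bounded by $O(R)$ on the Bernstein ellipse with parameter $\varrho=1+1/(4R)$. Its $j$-th Chebyshev coefficient is then $O(R)\varrho^{-j}$ \cite[Theorem 8.1]{Tre13}. Truncate the Chebyshev series at degree $D$ and substitute $u=z/R$. Summing the tail gives the error bound. The coefficient bound follows because the coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$.
\end{proof}

Suppose that $G_p(W)\not\succeq e^{-p}I$ for an integer $p$. By Definition~\ref{def:kappa}, it suffices to show that $p=O_C(L^{3/2}\log L)$. Take a unit vector $\alpha$ with $\alpha^\top G_p\alpha<e^{-p}$. Since $\alpha^\top G_p\alpha=\sum_{j=0}^p\binom pj\norm{S_j}^2$, we have $\norm{S_j}\le e^{-p/2}$ for $0\le j\le p$.

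Let $\mathcal E_0$ be the event $\norm{W^\top x}_\infty\le R$, and let $\mathcal E=\mathcal E_0\cap\{|y|\le R,\ |\ip{e_1,x}|\le R\}$. We choose $R=\Theta(C\sqrt L)$ so that $\Pr[\mathcal E^c]\le6ke^{-R^2/(4C^2)}\le(\lambda/6)^2$. Let $1\le D\le p$. For each fixed $y\in[-R,R]$ and $F\in\{\psi,\psi'\}$, the two lemmas give
\[
\Bigl\|\mathbf 1_{\mathcal E_0}\sum_i\alpha_iF(y-\ip{w_i,x})\Bigr\|_{L^2(x)}\le\eps_1:=O(\sqrt kR^2)\bigl(e^{-D/(8R)}+(18D)^{D/2}e^{-p/2}\bigr).
\]
On $\mathcal E$, the denominator in \eqref{eq:r} is at least $\phi(2R)$. The conditional density of $y$ is at most $k$. Integrating over $y\in[-R,R]$ therefore gives
\[
\E\bigl[\ip{\alpha,r}^2\mathbf 1_{\mathcal E}\bigr]\le O(kRe^{4R^2})\,\eps_1^2 .
\]
Now take $U=e_1\alpha^\top$, so that $\ip{U,s_W}=\ip{e_1,x}\ip{\alpha,r}$. By Lemma~\ref{lem:score}(2) and Cauchy--Schwarz on $\mathcal E^c$,
\[
\lambda\le\E\ip{U,s_W}^2\le\lambda/2+O(kR^3e^{4R^2})\,\eps_1^2 .
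\]
Consequently, for every $1\le D\le p$,
\[
e^{-D/(8R)}+(18D)^{D/2}e^{-p/2}\ge e^{-O(R^2)} .
\]
Choose $D=O(R^3)$ so that the first term is at most half of the right side. Then either $p<D$, or $p\le D\log(18D)+O(R^2)$. In both cases $p=O_C(L^{3/2}\log L)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\vartheta=\max\{\eta,\zeta\}\le\kappa^{-A}\le(2k)^{-A}$. The constant $A$ is chosen last, and large. We use throughout that $n\ge d\log^3(n/\delta)/\vartheta^2$ and $1/n\le\zeta^2$.

With probability at least $1-\delta/10$, every clean sample has $\norm{x_\ell}^2\le n$. We replace every input sample that violates this bound by $(0,0)$. The result is still an $\eta$-corrupted sample. The convex programs below then have $\poly(n)$-Lipschitz objectives, and the projected subgradient method solves them to accuracy $1/n$ in $\poly(n)$ time.

\subsection{Stability}

Call $Z_1,\dots,Z_n\in\R^D$ \emph{$\beta$-stable around $\Sigma$} if
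\[
\Bigl\|\frac1n\sum_\ell Z_\ell Z_\ell^\top-\Sigma\Bigr\|_\op\le\beta
\qquad\text{and}\qquad
\frac1n\sum_\ell q_\ell Z_\ell Z_\ell^\top\preceq\beta I
\]
for all $q\in[0,1]^n$ with $\sum_\ell q_\ell\le2\eta n$.

\begin{lemma}\label{lem:stable}
Let $Z_\ell$ be independent copies of a vector $Z\in\R^D$ with sub-Gaussian norm at most $K$. Let $D\le T\le n$ and $\tau>0$. With probability at least $1-e^{-T}$, they are $\beta$-stable around $\E ZZ^\top$, where
\[
\beta=O\Bigl(\eta\tau^2+\sup_{\norm u=1}\E(\ip{u,Z}^2-\tau^2)_++K^2\sqrt{T/n}\Bigr).
\]
\end{lemma}

\begin{proof}
For each $u$ in a $1/4$-net, apply Bernstein's inequality to $\ip{u,Z}^2$ and to $(\ip{u,Z}^2-\tau^2)_+$, and take a union bound. The first application gives the first condition. For the second condition, note that
\[
\frac1n\sum_\ell q_\ell\ip{u,Z_\ell}^2\le2\eta\tau^2+\frac1n\sum_\ell(\ip{u,Z_\ell}^2-\tau^2)_+ .
\]
For each $q$, the left side is a quadratic form in $u$, so a bound on the net suffices.
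\end{proof}

Let $Z'_\ell$ be the corresponding vectors computed from the corrupted sample, and let $\mathcal G$ be the set of unaltered indices. Define
\[
\Omega=\Bigl\{\omega\in[0,1]^n:\sum_\ell\omega_\ell\ge(1-\eta)n\Bigr\},\qquad
\Sigma_\omega=\frac1n\sum_\ell\omega_\ell Z'_\ell Z_\ell'^\top .
\]
The indicator $\mathbf 1_{\mathcal G}$ belongs to $\Omega$. For $\omega\in\Omega$, the weights $q_\ell=1-\omega_\ell\mathbf 1\{\ell\in\mathcal G\}$ sum to at most $2\eta n$. So stability implies
\begin{equation}\label{eq:sandwich}
\Sigma_{\mathbf 1_{\mathcal G}}\preceq\Sigma+\beta I,\qquad
\frac1n\sum_{\ell\in\mathcal G}\omega_\ell Z_\ell Z_\ell^\top\succeq\Sigma-2\beta I\quad\text{for all }\omega\in\Omega .
\end{equation}

\subsection{Stage 1: Robust Dimension Reduction}

Let $m=\min\{d,2k\}$. Call a matrix $V\in\R^{d\times m}$ with orthonormal columns \emph{good} if $\norm{(I-VV^\top)\Ws}\le\vartheta^{1/9}$.

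\begin{lemma}\label{lem:subspace}
In $\poly(n)$ time one can compute a matrix $V$ that is good except with probability $\delta/10$. It always lies in a fixed set $\mathcal V$ of size $\exp(O(dk\log n))$.
\end{lemma}

\begin{proof}
If $d\le2k$, take $V=I$. Assume that $d>2k$, and let $M=\E[e^y(xx^\top-I)]$.

\emph{The population matrix.} Fix a unit vector $u$. Condition on $\xi$ and on the part of $x$ orthogonal to $u$. As a function of $\ip{u,x}$, the quantity $e^y$ is convex and piecewise exponential. So its distributional second derivative is at least $e^y\ip{w^\star_i,u}^2$, where $i$ is the maximizing index. Gaussian integration by parts gives
\[
u^\top Mu\ge\sum_i\E\bigl[e^y\mathbf 1\{Y_i=y\}\bigr]\ip{w_i^\star,u}^2 .
\]
Fix $i$ and put $H=2C\sqrt{\log(2k)}$. With probability at least $1/2$, we have $\ip{w_i^\star,x}\ge-H$ and $Y_j\le H$ for all $j\ne i$. Independently, $\xi_i>2H$ with probability $k^{-O(C^2)}$. If both happen, then $y=Y_i>0$. Therefore
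\begin{equation}\label{eq:M}
M\succeq k^{-O(C^2)}\,\Ws(\Ws)^\top .
\end{equation}
Also $u^\top Mu=0$ when $u$ is orthogonal to all the regressors, so $M$ has rank at most $k$.

\emph{Stability.} Put $\Gamma=\vartheta^{-1/4}$, $Z=\min\{e^y,\Gamma\}^{1/2}\,x$ and $\Sigma=\E[e^y]I+M$. Since $0\le e^y-\min\{e^y,\Gamma\}\le e^{2y}/\Gamma$, we have $\norm{\E ZZ^\top-\Sigma}_\op=O_C(k/\Gamma)$. Apply Lemma~\ref{lem:stable} with $K^2=O(\Gamma)$, $\tau^2=\Gamma/\sqrt\vartheta$ and $T=d+\log(10/\delta)$, using $\E(\ip{u,Z}^2-\tau^2)_+\le3\Gamma^2/\tau^2$. Except with probability $\delta/10$, the clean vectors are $\beta$-stable around $\Sigma$, for some $\beta=O_C(k\vartheta^{1/4})$ with $\beta\ge1/n$.

\emph{The program.} On the convex set $\{P:0\preceq P\preceq I,\ \tr P=k\}$, consider the concave function $\Psi(P)=\min_{\omega\in\Omega}\ip{P,\Sigma_\omega}$. It can be evaluated by sorting. Let $\widehat P$ maximize it to accuracy $1/n$. By \eqref{eq:sandwich},
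\[
\ip{P,\Sigma}-2k\beta\le\Psi(P)\le\ip{P,\Sigma}+k\beta .
\]
Compare $\widehat P$ with a rank-$k$ projection whose range contains that of $M$. Both have trace $k$, so we obtain $\ip{I-\widehat P,M}\le4k\beta$. Let $\Pi$ project onto the $2k$ leading eigenvectors of $\widehat P$. The other eigenvalues are at most $1/2$, so $I-\Pi\preceq2(I-\widehat P)$. With \eqref{eq:M}, this gives
\[
\norm{(I-\Pi)\Ws}^2\le k^{O_C(1)}\vartheta^{1/4}.
\]
Finally, round the entries of an orthonormal basis of the range of $\Pi$ to multiples of $n^{-2}$. Let $V$ be the orthonormal factor in the polar decomposition of the result. This changes the projection by $O(1/n)$ in operator norm and leaves $\exp(O(dk\log n))$ possible outputs. For large $A$, the matrix $V$ is good.
\end{proof}

\subsection{Stage 2: Voting over Short Blocks}

\begin{lemma}\label{lem:vote}
Fix a constant $a_1=a_1(C)>0$, and let $A$ be large enough. Except with probability $\delta/5$, one can compute in $\poly(n)$ time a matrix within $\kappa^{-a_1}$ of $\Ws$, up to reordering.
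\end{lemma}

\begin{proof}
Put $p=\lfloor A^{-1}\log(1/\vartheta)\rfloor$ and $\eps_0=e^{-a_1p}$. Since $\log\kappa$ is an integer, $p\ge\log\kappa$. Hence $\eps_0\le\kappa^{-a_1}$ and $G_p(\Ws)\succeq e^{-p}I$. Proposition~\ref{prop:warm} with accuracy $\eps_0/4$ uses at most $n_0=e^{O_C(p)}$ samples and operations. The constant in this exponent does not depend on $A$. So for large $A$ we have $n_0\le\vartheta^{-1/20}$ and $\vartheta^{1/9}\le\eps_0/4$.

Split the indices into $n_1=\lfloor n/n_0\rfloor$ blocks of length $n_0$, and give each block its own random coins. With $V$ from Lemma~\ref{lem:subspace}, run the algorithm of Proposition~\ref{prop:warm} on the pairs $(V^\top x,y)$ of each block. A run that exceeds its time bound, or does not produce $k$ vectors, returns the zero matrix.

First fix a good $V\in\mathcal V$, and consider the clean samples. The inner products of the columns of $V^\top\Ws$ are within $\vartheta^{2/9}$ of those of $\Ws$. So $G_p$ changes by at most $e^{O_C(p)}\vartheta^{2/9}$ in operator norm, and $V^\top\Ws$ satisfies \eqref{eq:relaxed}. Lemma~\ref{lem:score}(4), applied to $\Ws$ and $VV^\top\Ws$, shows that the law of $(V^\top x,y)$ is within $\vartheta^{1/9}$ of $\cM(V^\top\Ws)$ in total variation. Each block therefore succeeds, independently, with probability at least $0.99-n_0\vartheta^{1/9}\ge0.98$. By Hoeffding's inequality, at least $0.9n_1$ blocks succeed, except with probability $e^{-n_1/100}$.

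We have $n_1\ge d\log^3(n/\delta)/\vartheta$, which exceeds $100\log(10|\mathcal V|/\delta)$ for large $A$. So, except with probability $\delta/10$, this conclusion holds for all good $V\in\mathcal V$ at once. In particular it holds for the computed $V$, however that matrix depends on the sample.

The adversary touches at most $\eta n\le0.1n_1$ blocks. So at least $0.8n_1$ of the actual outputs are within $\eps_0/4$ of $V^\top\Ws$. Here distances are minimized over column orders; they satisfy the triangle inequality and are computed by bipartite matching. Select an output $W'$ that is within $\eps_0/2$ of more than half of the outputs. Every successful output qualifies, and every qualifying output is within $3\eps_0/4$ of $V^\top\Ws$. Hence $VW'$ is within $\eps_0$ of $\Ws$.
\end{proof}

\subsection{Stage 3: Robust Fisher Scoring}

In this subsection, $\Delta=W-\Ws$, $s_\star=s_{\Ws}$, and $\E$ refers to $\cM(\Ws)$. The symbol $B_0$ denotes quantities of size $(Ck)^{O(1)}$, and may change from line to line. Let $R$ be a large absolute multiple of $C\sqrt{\log(n/\delta)}$, and let $[\,\cdot\,]_R$ clip each coordinate to $[-R,R]$. We use the clipped score
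\[
g_W(x,y)=x\;r\bigl([W^\top x]_R,[y]_R\bigr)^\top .
\]

\begin{lemma}[Population Estimates]\label{lem:population}
If $\norm\Delta\le1/4$ and $\norm U=1$, then
\begin{align*}
\norm{\E g_W+\cI\Delta}&\le B_0(\norm\Delta^2+1/n),\\
\E\bigl|\ip{U,g_W}^2-\ip{U,s_\star}^2\bigr|&\le B_0(\norm\Delta+1/n),\\
\norm{\cI(W)-\cI}_\op&\le B_0\norm\Delta .
\end{align*}
\end{lemma}

\begin{proof}
Put $\rho=1+|y|+\norm{(\Ws)^\top x}_\infty+\norm{\Delta^\top x}$. Its moments of any fixed order are $(Ck)^{O(1)}$. By Lemma~\ref{lem:score}(1),
\[
|\ip{U,s_W-s_\star}|\le3k\rho^2\norm{U^\top x}\norm{\Delta^\top x},\qquad
|\ip{U,g_W-s_W}|\le6k\rho\norm{U^\top x}\,\mathbf 1\{\text{clipping occurs}\}.
\]
By the choice of $R$, clipping has probability at most $(\delta/n)^4$. H\"older's inequality gives
\[
\norm{\ip{U,s_W-s_\star}}_{L^4}\le B_0\norm\Delta,\qquad\norm{\ip{U,g_W-s_W}}_{L^2}\le B_0/n .
\]
With Lemma~\ref{lem:score}(2), these imply the second claim. Now let $F=\ip{U,s_W}$, so that $\E_WF=0$ and $\norm F_{L^4}\le B_0$. Lemma~\ref{lem:score}(3), applied at $\Ws$, gives $|\E F+\E[F\ip{\Delta,s_\star}]|\le B_0\norm\Delta^2$. The second expectation is within $B_0\norm\Delta^2$ of $\ip{U,\cI\Delta}$, which proves the first claim. The same lemma applied to $F^2$ gives $|\E_WF^2-\E F^2|\le B_0\norm\Delta$. Since $|\E F^2-\ip{U,\cI U}|\le B_0\norm\Delta$, the third claim follows.
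\end{proof}

Let $\mathcal W$ be the set of matrices with entries in $n^{-2}\mathbb Z$ that lie within $1/4$ of $\Ws$. Its size is at most $n^{2dk}$.

\begin{lemma}[Uniform Sample Estimates]\label{lem:uniform}
Except with probability $\delta/5$, we have $\norm{\bar s}\le B_0\zeta$, and the following hold for all $W\in\mathcal W$.
\begin{enumerate}
\item The vectors $g_W(x_\ell,y_\ell)$ are $\beta_W$-stable around $\cI$, where $\beta_W=B_0\bigl(\eta\log^2\frac1\eta+\zeta+\norm\Delta\bigr)$.
\item $\norm{\frac1n\sum_\ell g_W(x_\ell,y_\ell)-\bar s+\cI\Delta}\le B_0(\norm\Delta^2+\zeta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be a large absolute multiple of $dk\log(n/\delta)$. Then $T\le n$ and $R^2\sqrt{T/n}\le B_0\zeta$. Events of probability $e^{-T}$ can be summed over $\mathcal W$.

By Lemma~\ref{lem:score}(1), $|\ip{U,g_W}|\le9kR\norm{U^\top x}$. So $g_W$ has sub-Gaussian norm $O(kR)$. By Lemma~\ref{lem:score}(2), some $\tau=O(\log(1/\eta))$ satisfies $\E(\ip{U,s_\star}^2-\tau^2)_+\le\eta$ for all unit $U$. (If $\eta=0$, take $\tau$ so large that this expectation is at most $1/n$.) Part 1 now follows from Lemma~\ref{lem:stable} and the second claim of Lemma~\ref{lem:population}.

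Clipping is $1$-Lipschitz, so $|\ip{U,g_W-g_{\Ws}}|\le27kR^2\norm{U^\top x}\norm{\Delta^\top x}$. This has sub-exponential norm $O(kR^2\norm\Delta)$. By Bernstein's inequality and a net, the sample mean of $g_W-g_{\Ws}$ is within $B_0\zeta\norm\Delta$ of its expectation. Likewise, the sample mean of $g_{\Ws}$ is within $B_0\zeta$ of its expectation. Except with probability $n(\delta/n)^4$, no clean sample is clipped at $\Ws$, so the latter sample mean equals $\bar s$. The first claim of Lemma~\ref{lem:population}, used at $W$ and at $\Ws$, gives part 2 and the bound on $\bar s$.
\end{proof}

The grid and the clipped score commute with permutations of the columns. So the event of Lemma~\ref{lem:uniform} holds for all orderings of $\Ws$ at once, and we may use the ordering that matches the warm start.

\paragraph{The Iteration.}
Given a grid point $W$, one step does the following.
\begin{enumerate}
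\item Simulate samples from $\cM(W)$ to compute a symmetric $\widehat\cI$ with $\norm{\widehat\cI-\cI(W)}_\op\le1/n$.
\item Let $Z'_\ell$ be the value of $g_W$ on the $\ell$-th input sample. Choose $\omega\in\Omega$ to minimize the largest eigenvalue of $\Sigma_\omega-\widehat\cI$, to accuracy $1/n$. Put $\widehat g=\frac1n\sum_\ell\omega_\ell Z'_\ell$.
\item Round $W+\widehat\cI^{-1}\widehat g$ to the grid, which moves it by at most $1/n$. Call the result $W^+$.
\end{enumerate}
Each entry of $\cI(W)$ is the mean of a variable of variance at most $9$. So the median of means performs the first item in $\poly(n)$ time, with failure probability at most $\delta/(10n)$.

\begin{lemma}[One Step]\label{lem:step}
There is $B_1=(Ck/\lambda)^{O(1)}$, with $B_1\geq 1$, for which the following holds. Suppose that the event of Lemma~\ref{lem:uniform} occurs, that the simulation succeeds, and that $\max\{\norm\Delta,1/n\}\le1/(4B_1)$. Then $\norm{\cI^{-1}\bar s}\le B_1\zeta$, and
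\[
\norm{W^+-\Ws-\cI^{-1}\bar s}\le B_1\Bigl(\norm\Delta^2+\sqrt{\eta\norm\Delta}+\zeta^2+\sqrt{\eta\zeta}+\eta\log\tfrac1\eta\Bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:population}, $\norm{\widehat\cI-\cI}_\op\le B_0(\norm\Delta+1/n)$. Enlarge the constant in $\beta=\beta_W$ so that this bound and $1/n$ are both at most $\beta$. Comparing $\omega$ with $\mathbf 1_{\mathcal G}$ and using the first part of \eqref{eq:sandwich} gives $\Sigma_\omega\preceq\cI+4\beta I$. Subtracting the second part of \eqref{eq:sandwich} gives
\[
\frac1n\sum_{\ell\notin\mathcal G}\omega_\ell Z'_\ell Z_\ell'^\top\preceq6\beta I .
\]
With $Z_\ell=g_W(x_\ell,y_\ell)$ and $q_\ell=1-\omega_\ell\mathbf 1\{\ell\in\mathcal G\}$, we have
\[
\widehat g-\frac1n\sum_\ell Z_\ell=\frac1n\sum_{\ell\notin\mathcal G}\omega_\ell Z'_\ell-\frac1n\sum_\ell q_\ell Z_\ell .
\]
By Cauchy--Schwarz in each direction, the two terms on the right have norms at most $\sqrt{6\eta\beta}$ and $\sqrt{2\eta\beta}$. So, by Lemma~\ref{lem:uniform},
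\[
\widehat g=\bar s-\cI\Delta+E,\qquad\norm E\le B_0(\norm\Delta^2+\zeta^2)+4\sqrt{\eta\beta}.
\]
For $B_1$ large enough we have $\norm{\widehat\cI-\cI}_\op\le\lambda/2$. Hence $\norm{\widehat\cI^{-1}}_\op\le2/\lambda$ and $\norm{\widehat\cI^{-1}-\cI^{-1}}_\op\le B_0(\norm\Delta+1/n)/\lambda^2$. Also $\norm{\bar s-\cI\Delta}\le B_0\zeta+\norm\Delta$. The lemma follows by inserting these bounds into
\[
\Delta+\widehat\cI^{-1}\widehat g-\cI^{-1}\bar s=(\widehat\cI^{-1}-\cI^{-1})(\bar s-\cI\Delta)+\widehat\cI^{-1}E .\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

By Theorem~\ref{thm:fisher} and $\kappa\ge2k$, there is $a_1=a_1(C)$ with $8B_1\le\kappa^{a_1}$. Put $\chi=\zeta+\eta\log(1/\eta)$. Choose $A$ large enough for the preceding lemmas and for $32B_1^3\chi\le1$. Round the warm start of Lemma~\ref{lem:vote} to the grid. The result satisfies $\norm\Delta\le1/(4B_1)$.

Whenever $\norm\Delta\le1/(4B_1)$, we have $B_1\norm\Delta^2\le\norm\Delta/4$ and $B_1\sqrt{\eta\norm\Delta}\le\norm\Delta/4+B_1^2\eta$. Lemma~\ref{lem:step} then gives
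\[
\norm{W^+-\Ws}\le\tfrac12\norm\Delta+4B_1^2\chi .
\]
So the iterates stay within $1/(4B_1)$ of $\Ws$. From step $\lceil\log_2n\rceil$ on, they satisfy $\norm\Delta\le9B_1^2\chi$. The algorithm takes one further step and outputs the result, which satisfies \eqref{eq:rate}. At the start of this last step,
\[
\norm\Delta^2\le162B_1^4\bigl(\zeta^2+\eta\log\tfrac1\eta\bigr),\qquad
\sqrt{\eta\norm\Delta}\le3B_1\bigl(\sqrt{\eta\zeta}+\eta\log\tfrac1\eta\bigr).
\]
Lemma~\ref{lem:step} now gives \eqref{eq:expansion} with $B=O(B_1^5)$. The failure probabilities sum to less than $\delta$, and every stage takes $n^{O(1)}$ time. \qed

\section{Proofs of Corollary~\ref{cor:cases} and Proposition~\ref{prop:lower}}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
By Theorem~\ref{thm:fisher}, $B\le\kappa^{O_C(1)}$. The main claim follows from Theorem~\ref{thm:main} by choosing $n$ so that $\zeta\le\min\{\kappa^{-A},\eps/B\}$. It remains to bound $\kappa$.

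For part 1, note that \eqref{eq:sep} implies $\norm{w_i^\star-w_j^\star}^2\ge2c$. Suppose that all squared distances are at least $c$, and put $v_i=(1,w_i^\star)$. Then
\[
\norm{v_i}^2\norm{v_j}^2-\ip{v_i,v_j}^2\ge\norm{w_i^\star-w_j^\star}^2\ge c .
\]
So the squared cosine of the angle between $v_i$ and $v_j$ is at most $1-c/(4C^4)$. For $p=\lceil8C^4c^{-1}\log(2k)\rceil$, the normalized tensors $v_i^{\otimes p}$ have inner products of absolute value at most $1/(2k)$. Since $\norm{v_i}\ge1$, diagonal dominance gives $G_p\succeq I/2$. Now apply \eqref{eq:kappabound}.

Part 2 follows from \eqref{eq:kappabound} and $G_1\succeq(\Ws)^\top\Ws$. Part 3 is Theorem~\ref{thm:fisher}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose that $\cM(W)$ and $\cM(W')$ are within $\eta/4$ in total variation. Couple their samples optimally. By Markov's inequality, the two samples differ in at most $\eta n$ places with probability at least $3/4$. In that case an adversary can turn one into the other. If the success events for $W$ and $W'$ are disjoint, the two success probabilities therefore sum to at most $5/4$. They cannot both be $2/3$ or more.

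For part 1, let $U$ be a unit eigenvector of $\cI$ for $\lambda$. Put $\tau=\eta/(4\sqrt\lambda)$ and $W'=\Ws+\tau U$. Apply Lemma~\ref{lem:score}(3) to functions with values $\pm1/2$. The total variation distance is at most $\tau\sqrt\lambda/2+O(\tau^2)$, which is at most $\eta/4$ for small $\eta$. For small $\eta$, the matrix $W'$ is also admissible, and its distance from $\Ws$ up to reordering equals $\tau$.

For part 2, take the regressors $Ce_1,\dots,Ce_{k-1}$, together with either $e_k$ or $e_{k+1}$. Both instances have margin $1$, and $\kappa=O(k)$ by \eqref{eq:kappabound}. Their distance up to reordering is $\sqrt2$. Generate both from the same $x$ and $\xi$, and put $H=\sqrt{(1+C^2)\log k}$. The first $k-1$ responses are independent with law $\cN(0,1+C^2)$. For large $k$, they are all below $H$ with probability at most $\exp(-k^{1/3})$. In each instance, the last response has law $\cN(0,2)$ and exceeds $H$ with probability at most $k^{-(1+C^2)/4}$. Outside these events the two observations coincide. So for large $k$ the total variation distance is at most $k^{-C^2/4}/4$.
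\end{proof}

\end{document}
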